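# Variance-Optimal Arm Selection: Lossless Binarization and the Limits of Misallocation Minimization and Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the guarantees of Khurshid, Ghatak and Abdulla for selecting the highest-variance arm can be improved. We construct an online algorithm, `BIN-VV`, that turns i.i.d. rewards in $[0,1]$ into tosses of a coin with exactly the same variance, one toss per reward, without knowing the distribution. It follows that Bernoulli arms are the hardest case at every finite horizon: a guarantee stated through the variances is attainable for all bounded arms if and only if it is attainable for Bernoulli arms. For misallocation minimization (MM), we determine the smallest constant $C_*$ that can replace $8$ in the bound $8\sum_i\delta_i^{-2}\log n$, where $\delta_i$ are the variance gaps. Numerically, $C_*\approx0.136$. For fixed-budget best arm identification (BAI), we show that the attainable error exponents are exactly those of the classical problem for Bernoulli means in $[0,1/2]$. We raise the exponent of the earlier bound by a factor of at least $32$. The new exponent is optimal for two arms and within a factor of two for any number of arms. All results extend to the Gini mean difference and other dispersion measures.

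## I. Introduction and Motivation

Variance is the classical measure of risk, and a learner such as an option buyer may want to seek it out. Khurshid, Ghatak and Abdulla [1] formulate this as a bandit problem. Their policy `UCB-VV` makes at most $8\sum_i\delta_i^{-2}\log n+\mathcal O(1)$ suboptimal pulls in expectation. Their algorithm `SHVV` has error exponent at least $1/(8H_2\log_2K)$, where $K$ is the number of arms and $H_2$ is the usual gap complexity. They leave a minimax formulation for future work.

For the mean, the worst case is identified by rounding. Replacing a reward $X$ by a Bernoulli$(X)$ bit preserves the mean, so bounded arms are never harder than coins. Rounding fails for the variance, since it turns the constant $1/2$ into a fair coin. One can instead round $(X-X')^2$ for disjoint pairs of rewards, but we show that this, like any similar fixed-block scheme, can lose an unbounded factor.

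In this paper, we show that a lossless binarization exists once the learner keeps a stack of past rewards.

### A. Related work

*1) Literature in bandit setting:* Rounding is used for the mean in [2], [3]. For Bernoulli means, the bound of Lai and Robbins [4] is attained by KL-UCB [5] and Thompson sampling [6]. For a fixed budget, Successive Rejects is due to [7], and [8] shows that a $\log K$ factor is unavoidable. We adapt these arguments after binarization.

Thompson sampling for criteria involving the variance is analyzed in [9], [10]. Most recently, [11] obtains the instance-dependent asymptotic constant for continuous risk functionals, assuming bounded densities. Such policies can exploit the shape of a particular distribution. We ask which shapes are hardest for given variances, and our answer is exact at every horizon.

*2) Literature in probability:* Tail bounds for the variance of bounded variables appear in [12]–[15], and the pairing device comes from [12]. Bernoulli factories [16] simulate one coin from another, generally with many inputs per output.

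On binary rewards, the simpler mode of our algorithm is ordinary bracket matching, whose law is described by Pitman's theorem and its extensions [17], [18]. The extra rule in the exact mode was suggested by the enumeration of pyramids in Viennot's theory of heaps [19]. Our proof does not use these results.

### B. Contributions and Organization

1. **Lossless binarization:** We construct `BIN-VV` and reduce variance-based selection on bounded arms exactly to Bernoulli arms (Section II).

   **Key novelty in 1):** The conversion is exact, online, and uses one reward per bit, so it applies to every adaptive policy. We know of no earlier conversion with these properties.

2. **Optimal misallocation:** We determine the best coefficient of $\log n$ as a function of the variances, and the best constant in terms of the gaps (Section II).

3. **Error exponents for BAI:** We prove the equivalence with Bernoulli means and bound the best exponent on both sides (Section III).

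4. **Other dispersion measures:** The construction extends to $\frac12\mathbb E|X-X'|^\alpha$ precisely when $\alpha\ge1$ (Section IV).

Section V compares the bounds numerically.

## II. Problem Formulation for Misallocation

There are $K\ge2$ independent arms. Arm $i$ yields i.i.d. rewards in $[0,1]$ with variance $\sigma_i^2$. The arm $*$ of largest variance is unique, and $\delta_i=\sigma_*^2-\sigma_i^2$. Let $s_i(n)$ count the pulls of arm $i$ in $n$ rounds. The misallocation is
$$\mathcal M(n)=\sum_{i\ne *}\mathbb E[s_i(n)].$$
Policies may randomize and may know $n$.

### A. Preliminaries for upper bound

Write $\bar p=1-p$, and let $\mathrm{kl}(q,p)$ be the KL divergence of Bernoulli$(q)$ from Bernoulli$(p)$.

**Definition 1.** The *coin parameter* of a variance $v\in[0,1/4]$ is the number $p\in[0,1/2]$ with $p\bar p=v$. The coin parameter of $\sigma_i^2$ is denoted $p_i$.

**Definition 2.** A reward $x$ is made into a *bracket* by marking it *opening* with probability $x$ and *closing* otherwise. For brackets $z,z'$ with rewards $x,x'$, define
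$$a(z,z')=\frac{(x-x')^2}{x+x'-2xx'}\,\mathbb I\{z\text{ is opening and }z'\text{ is closing}\},\tag{1}$$
with $0/0=0$.

We have $0\le a\le1$, because $(x-x')^2\le|x-x'|\le x+x'-2xx'$.

### B. `BIN-VV` Algorithm

The algorithm has an *exact mode* ($\beta=1$) and an *oriented mode* ($\beta=0$).

> **Algorithm 1: `BIN-VV`**
>
> **Input:** $\beta\in\{0,1\}$. **Initialize:** an empty stack.
>
> For each reward:
> 1. Make the reward into a bracket $z$.
> 2. If the stack is empty, push $z$. Set $\xi$ to a fresh fair bit if $\beta=1$, and to $0$ if $\beta=0$.
> 3. Otherwise, let the stack be $z_1,\dots,z_r$, with $z_r$ on top. With probability
> $$a(z_r,z)+\beta\prod_{j=1}^r a(z,z_j),\tag{2}$$
> pop $z_r$ and discard $z$. With the remaining probability, push $z$.
> 4. Output $\xi$ after a push and $1-\xi$ after a pop.

The first term of (2) requires $z$ to be closing and the second requires it to be opening. Thus (2) is at most $1$.

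**Theorem 1.** *Run `BIN-VV` on i.i.d. rewards in $[0,1]$ whose variance has coin parameter $p$, and let $Y_1,Y_2,\dots$ be its output. Let $y\in\{0,1\}^m$ contain $k$ ones.*

*(a) In the exact mode,*
$$\mathbb P(Y_{1:m}=y)=\tfrac12\,p^k\bar p^{\,m-k}+\tfrac12\,\bar p^{\,k}p^{m-k}.$$
*That is, the output is an i.i.d. Bernoulli$(p)$ sequence or an i.i.d. Bernoulli$(\bar p)$ sequence, each with probability $1/2$.*

*(b) In the oriented mode,*
$$\mathbb P(Y_{1:m}=y)\le\min\Big\{m+1,\ \frac{\bar p}{1-2p}\Big\}\,p^k\bar p^{\,m-k}.$$

*Proof:* See Appendix A. ∎

Both coins in (a) have the variance of the rewards. The mixture cannot be avoided. Suppose the output were always i.i.d. with the correct variance. Its parameter $\mathbb P(Y_1=1)$ would be affine in the reward law and equal to $0$ or $1$ at point masses. For the uniform law on $\{0,1/2\}$, the output variance would then be $0$ or $1/4$, rather than $1/16$.

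**Theorem 2.** *Let $\pi$ be any policy for Bernoulli arms. Let $\pi^\circ$ run an independent exact-mode copy of `BIN-VV` for each arm and pass the bits to $\pi$. On every instance with rewards in $[0,1]$, the joint law of the pulls and the recommendation of $\pi^\circ$ is the average of their laws under $\pi$ over the $2^K$ Bernoulli instances in which arm $i$ has parameter $p_i$ or $\bar p_i$.*

*Consequently, for any function $f$, some policy guarantees $\mathcal M(n)\le f(n,\sigma_1^2,\dots,\sigma_K^2)$ on all instances if and only if some policy does so on all Bernoulli instances. The same holds for the probability of a wrong recommendation.*

*Proof:* Generate each arm's rewards and bits in advance. The $m$-th bit depends only on the first $m$ rewards and on internal randomness, so $\pi^\circ$ is a valid policy. By Theorem 1(a), the table of bits is the uniform mixture of the $2^K$ Bernoulli tables. Each of these has the variances of the original instance, so averaging preserves the bound $f$. The converse is immediate. ∎

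In particular, take any class of instances specified through their variances. Its minimax misallocation equals that of its Bernoulli members, at every horizon. The same proof applies to selecting the smallest variance.

### C. Upper bound on misallocation of `KL-VV`

Let $\hat p_i(s)$ be the fraction of pops in the first $s$ steps of the exact-mode converter of arm $i$. The policy `KL-VV` pulls each arm once. It then pulls an arm maximizing $U_i(s_i)$, where
$$U_i(s)=\max\{q\in[\hat p_i(s),1]:\ s\,\mathrm{kl}(\hat p_i(s),q)\le\log n\}.$$

**Lemma 1.** *Let $B\sim\mathrm{Bin}(s,p_i)$. Then $s\hat p_i(s)$ is stochastically at most $B$, and $\mathbb P(s\hat p_i(s)=k)\le2\,\mathbb P(B=k)$ for every $k$.*

*Proof:* The stack height is the absolute difference between the numbers of ones and zeros produced. By Theorem 1(a), the number of pops therefore has the law of $\min(B,s-B)$. For $k\le s/2$, we have $\mathbb P(B=s-k)\le\mathbb P(B=k)$. ∎

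Define
$$C_*=\sup_{0\le q<p\le1/2}\frac{(p\bar p-q\bar q)^2}{\mathrm{kl}(q,p)}.\tag{3}$$
Appendix B proves $0.136<C_*<0.159$. Numerical maximization gives $C_*\approx0.1363$; no proof uses this value.

**Theorem 3.** *For `KL-VV`, any $i\ne*$, and any $p_i<q_1<q_2<p_*$,*
$$\mathbb E[s_i(n)]\le1+\frac{\log n}{\mathrm{kl}(q_1,q_2)}+\frac1{\mathrm{kl}(q_1,p_i)}+\frac2{\mathrm{kl}(q_2,p_*)}.\tag{4}$$
*Hence, on every instance,*
$$\limsup_{n\to\infty}\frac{\mathcal M(n)}{\log n}\le\sum_{i\ne*}\frac1{\mathrm{kl}(p_i,p_*)}\le C_*\sum_{i\ne*}\frac1{\delta_i^2}.$$

*Proof:* See Appendix B. ∎

The variance Thompson sampling rule tested in [1] assumes uniform rewards and is given without a guarantee. The oriented mode yields a Thompson sampling rule for arbitrary shapes.

**Corollary 1.** *Run ordinary Bernoulli Thompson sampling, with uniform priors, on the oriented-mode bits. If $0<\sigma_i^2<1/4$ for all $i$, then*
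$$\frac{\mathcal M(n)}{\log n}\to\sum_{i\ne*}\frac1{\mathrm{kl}(p_i,p_*)}.$$

*Proof:* See Appendix C. ∎

### D. Preliminaries for lower bound

**Definition 3.** A policy is *consistent* if $\mathcal M(n)=o(n^\alpha)$ for every $\alpha>0$ on every Bernoulli instance.

**Lemma 2** (change of measure [20])**.** *Run one policy for $n$ rounds on instances $(\nu_i)$ and $(\nu_i')$, with resulting laws $\mathbb P$ and $\mathbb P'$. For any event $A$ determined by the run,*
$$\sum_i\mathbb E[s_i(n)]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2.$$

### E. Lower bound on misallocation

**Theorem 4.** *Fix variances with $\sigma_*^2<1/4$. On the arms Bernoulli$(p_i)$, every consistent policy satisfies*
$$\liminf_{n\to\infty}\frac{\mathcal M(n)}{\log n}\ge\sum_{i\ne*}\frac1{\mathrm{kl}(p_i,p_*)}.$$
*Therefore $C_*$ is the smallest $C$ for which some policy has $\limsup_n\mathcal M(n)/\log n\le C\sum_{i\ne*}\delta_i^{-2}$ on every instance.*

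*Proof:* Change the parameter of arm $i$ to $q\in(p_*,1/2]$, and take $A=\{s_i(n)\le n/2\}$. Consistency and Markov's inequality give $\mathbb P(A)\to1$ and $\mathbb P'(A)\le n^{-1+o(1)}$. Lemma 2 gives
$$\liminf_n\frac{\mathbb E[s_i(n)]}{\log n}\ge\frac1{\mathrm{kl}(p_i,q)}.$$
Let $q\downarrow p_*$ and sum over $i$.

A policy with a finite constant $C$ is consistent. Give all suboptimal arms one parameter, and let $(p_i,p_*)$ approach the supremum in (3) with $p_*<1/2$. This yields $C\ge C_*$, and Theorem 3 attains $C_*$. ∎

Fixed blocks cannot replace the stack. Call a possibly randomized statistic of $b$ rewards *symmetric* if its law is the same under Bernoulli$(p)$ and Bernoulli$(\bar p)$ for every $p$. This includes $(X-X')^2$ and every statistic whose law depends only on the variance.

**Proposition 1.** *Fix $b$, and consider a consistent policy that pulls arms in blocks of $b$ and sees only a fixed symmetric statistic of each block. On two Bernoulli arms with variances $\frac14-\delta$ and $\frac14-2\delta$, it has $\liminf_n\mathcal M(n)/\log n=\Omega_b(\delta^{-2})$. On the same arms, `KL-VV` has $\limsup_n\mathcal M(n)/\log n\le3/\delta$.*

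*Proof:* Let $p$ be the coin parameter of the worse arm, so $(1-2p)^2=8\delta$. The statistic has the same law if its block is drawn from the equal mixture of Bernoulli$(p)^{\otimes b}$ and Bernoulli$(\bar p)^{\otimes b}$. The $\chi^2$ divergence of this mixture from $b$ fair bits is
$$\tfrac12\big[(1+8\delta)^b+(1-8\delta)^b\big]-1=\mathcal O_b(\delta^2).$$
This bounds the KL divergence between the corresponding laws of the statistic. Repeat the proof of Theorem 4 for blocks, with $q=1/2$.

For `KL-VV`, Pinsker's inequality gives $\mathrm{kl}(p,p_*)\ge2(\sqrt{2\delta}-\sqrt\delta)^2>\delta/3$. ∎

## III. Problem Formulation for BAI

After at most $n$ pulls, the learner recommends an arm $J_n$. Its error probability is $e_n=\mathbb P(J_n\ne*)$. Let $\delta_{(j)}$ be the gap of the arm with the $j$-th largest variance, and set
$$H_2=\max_{j\ge2}\frac j{\delta_{(j)}^2},\qquad \overline{\log}K=\frac12+\sum_{j=2}^K\frac1j.$$
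A function $E(p_1,\dots,p_K)$ is an *attainable exponent* if one algorithm has $\liminf_n-\frac1n\log e_n\ge E$ on every instance. Let $\gamma_K$ be the supremum of those $\gamma$ for which $\gamma/H_2$ is attainable. The bound in [1] reads $\gamma_K\ge1/(8\log_2K)$.

### A. Upper bound on error for BAI

**Theorem 5.** *The attainable exponents for highest-variance identification with rewards in $[0,1]$ are exactly those for highest-mean identification with Bernoulli means $p_i\in[0,1/2]$.*

*Proof:* Run an algorithm for means on the oriented-mode bits. The probability of a transcript is a factor depending only on the algorithm, times the product of the probabilities of the arms' bit strings. By Theorem 1(b), it is at most
$$\prod_i(s_i(n)+1)\le(1+n/K)^K$$
times its probability on the arms Bernoulli$(p_i)$. The same factor bounds the increase in error, and it does not affect the exponent.

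Conversely, Bernoulli means in $[0,1/2]$ are ordered like their variances, so an algorithm for variances also solves the problem for means. ∎

For an explicit bound, let `REJ-VV` be Successive Rejects [7] applied to the estimates $\hat p_i$. When $j=K,\dots,2$ arms remain, it brings each to
$$n_j=\Big\lceil\frac{n-K}{j\,\overline{\log}K}\Big\rceil$$
pulls and removes an arm with the smallest estimate. It uses $n_2+\sum_{j=2}^Kn_j\le n$ pulls.

**Lemma 3.** *For $i\ne*$ and $s\ge1$, we have $\mathbb P(\hat p_i(s)\ge\hat p_*(s))\le2e^{-4s\delta_i^2}$.*

*Proof:* See Appendix D. ∎

**Theorem 6.** *For $n>K$, `REJ-VV` satisfies*
$$e_n\le K(K-1)\exp\Big(-\frac{4(n-K)}{H_2\,\overline{\log}K}\Big).$$

*Proof:* If the best arm is removed when $j$ arms remain, some arm of rank at least $j$ has an estimate at least as large after $n_j$ pulls. Its gap is at least $\delta_{(j)}$, and $n_j\delta_{(j)}^2\ge(n-K)/(H_2\overline{\log}K)$. Apply Lemma 3 to the $K(K-1)/2$ choices of phase and arm. ∎

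### B. Lower bound on error for BAI

**Theorem 7.** *For every $K\ge2$,*
$$\frac4{\overline{\log}K}\le\gamma_K\le\frac8{1+\overline{\log}K}.$$
*In particular, $\gamma_2=4$.*

*Proof:* See Appendix E. ∎

Since $\overline{\log}K\le\log_2K$, the left side is at least $32$ times the constant in [1].

## IV. Other Dispersion Measures

For independent rewards $X,X'$ of one arm, let $v_\alpha=\frac12\mathbb E|X-X'|^\alpha$. Then $v_2$ is the variance. Also, $v_1=\mathbb E(X-X')_+$ is half the Gini mean difference, and is the expected payoff of a call whose strike is an independent draw.

**Theorem 8.** *For $\alpha\ge1$, replace the numerator in (1) by $|x-x'|^\alpha$. Then Theorems 1–7 hold with $v_\alpha$ in place of the variance, with the same constants. For $0<\alpha<1$, no binarization preserves $v_\alpha$.*

*Proof:* For $\alpha\ge1$, we still have $0\le a\le1$. Appendix A uses the numerator only through identity (5), which now holds with $v=v_\alpha$. The later proofs use only Theorem 1 and the fact that a Bernoulli$(p)$ arm has $v_\alpha=p\bar p$.

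For $\alpha<1$, put mass $\epsilon$ at $1/2$ and split the rest equally between $0$ and $1$. Then
$$v_\alpha=\tfrac14(1-\epsilon)^2+2^{-\alpha}\epsilon(1-\epsilon).$$
This exceeds $1/4$ for small $\epsilon>0$, and no coin has such a value. ∎

## V. Numerical Results

The table gives the coefficient of $\log n$ for one suboptimal arm, evaluated from the formulas. The pairing column is the coefficient $2/\mathrm{kl}(2\sigma_i^2,2\sigma_*^2)$ obtained by running KL-UCB on rounded squared differences.

| $(p_i,p_*)$ | $(\sigma_i^2,\sigma_*^2)$ | Bound of [1] | Pairing | Theorems 3 and 4 |
|---|---|---|---|---|
| $(0.055,\,0.23)$ | $(0.052,\,0.177)$ | $511$ | $12.0$ | $8.7$ |
| $(0.2,\,0.3)$ | $(0.16,\,0.21)$ | $3200$ | $94.6$ | $38.9$ |
| $(0.4,\,0.45)$ | $(0.24,\,0.2475)$ | $1.42\times10^5$ | $4.44\times10^3$ | $196$ |

The gain is largest near variance $1/4$, the regime of Proposition 1.

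## VI. Future Work

For $K\ge3$, we have determined $\gamma_K$ only within a factor of two. By Theorem 5, the remaining question concerns Bernoulli means alone. It would also be useful to find a hardest family for sub-Gaussian rewards, and a converter that tolerates drifting means.

## VII. Appendices

### A. Proof of Theorem 1

**Step 1: The average matching probability.** Let $v=p\bar p$ be the variance, and let $\lambda$ be the law of a bracket. Put $D=X(1-X')+X'(1-X)$, and note that $D=0$ forces $X=X'$. By symmetry in $X$ and $X'$,
$$\iint a\,d\lambda\,d\lambda=\mathbb E\Big[X(1-X')\frac{(X-X')^2}{D}\Big]=\frac12\mathbb E(X-X')^2=v.\tag{5}$$

**Step 2: The law of the stack.** Set $w_0=w_1=1$, and for $r\ge1$ define
$$w_{r+1}(z_{1:r+1})=w_r(z_{1:r})\Big[1-a(z_r,z_{r+1})-\beta\prod_{j\le r}a(z_{r+1},z_j)\Big].$$
Let $h$ be a nonnegative path from $0$ with steps $\pm1$. Suppose it has $\ell$ down steps, returns to zero $u$ times, and ends at height $r$. We claim that
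$$\mathbb P(\text{the heights follow }h,\ \text{stack}\in dz_{1:r})=(1+\beta)^u\,v^\ell\,w_r(z_{1:r})\,\lambda^{\otimes r}(dz_{1:r}).\tag{6}$$

We use induction on the length of $h$, the empty path being trivial. The next bracket $z$ has law $\lambda$ and is independent of the past. An up step preserves (6) by the definition of $w_{r+1}$. A down step from height $1$ contributes the factor
$$\iint[a(z_1,z)+\beta a(z,z_1)]\,d\lambda(z_1)\,d\lambda(z)=(1+\beta)v,$$
as required.

For a down step from height $r\ge2$, fix $z_{1:r-1}$ and put $G(z)=\prod_{j<r}a(z,z_j)$. Then
$$w_r=w_{r-1}[1-a(z_{r-1},z_r)-\beta G(z_r)],$$
and the pop probability is $a(z_r,z)+\beta a(z,z_r)G(z)$. We treat its two terms separately.

- If $a(z_r,z)>0$, then $z_r$ is opening. Hence $a(z_{r-1},z_r)=0$.
- If $a(z,z_r)G(z)>0$, then $z_{r-1}$ and $z_r$ are both closing. Hence $a(z_{r-1},z_r)=G(z_r)=0$.

Therefore $w_r$ times the pop probability equals
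$$w_{r-1}\big[a(z_r,z)-\beta\,a(z_r,z)G(z_r)+\beta\,a(z,z_r)G(z)\big].$$
Integrate over $z_r$ and $z$. The last two terms cancel on exchanging these variables, and the first gives $v\,w_{r-1}$ by (5). This proves (6).

**Step 3: Total masses.** Let $L_r=\int w_r\,d\lambda^{\otimes r}$, so $L_0=L_1=1$. The push and pop probabilities sum to one, so Step 2 gives
$$L_2=1-(1+\beta)v,\qquad L_{r+1}=L_r-vL_{r-1}\quad(r\ge2).$$
Since $p+\bar p=1$ and $p\bar p=v$, induction gives, for $r\ge1$,
$$L_r=p^r+\bar p^{\,r}\quad(\beta=1),\qquad L_r=\sum_{j=0}^rp^j\bar p^{\,r-j}\quad(\beta=0).$$

**Step 4: The output.** In the exact mode, the height after $t$ steps is $|\sum_{j\le t}(2Y_j-1)|$. Thus specifying $y$ is equivalent to specifying a height path and $u+\mathbb I\{r>0\}$ values of $\xi$. Here $\ell=\min(k,m-k)$ and $r=m-2\ell$.

The values of $\xi$ are fair and independent of the path. By (6), the probability of $y$ is $v^\ell$ if $r=0$, and $\frac12v^\ell(p^r+\bar p^{\,r})$ otherwise. Both expressions agree with (a).

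In the oriented mode, the ones are the pops. A string with a prefix containing more ones than zeros has probability zero. Any other string has $\ell=k$ and $r=m-2k$, so its probability is
$$v^kL_r=p^k\bar p^{\,m-k}\sum_{j=0}^r(p/\bar p)^j.$$
The sum is at most $\min\{m+1,\bar p/(1-2p)\}$, which proves (b). ∎

### B. Proof of Theorem 3 and bounds on $C_*$

Let $F$ be the event that $U_*(s)<q_2$ for some $s\ge1$. For such an $s$, we have $\hat p_*(s)<q_2$ and $s\,\mathrm{kl}(\hat p_*(s),q_2)>\log n$. The function $x\mapsto\mathrm{kl}(x,p_*)-\mathrm{kl}(x,q_2)$ is decreasing, so
$$s\,\mathrm{kl}(\hat p_*(s),p_*)>\log n+s\,\mathrm{kl}(q_2,p_*).$$
Lemma 1 and the Chernoff bound for the binomial lower tail give
$$\mathbb P(F)\le\frac2n\sum_{s\ge1}e^{-s\,\mathrm{kl}(q_2,p_*)}\le\frac2{n\,\mathrm{kl}(q_2,p_*)}.$$
Since $s_i(n)\le n$, this accounts for the last term of (4).

Outside $F$, arm $i$ is pulled with current count $s\ge1$ only if $U_i(s)\ge q_2$. Then either $s\le\log n/\mathrm{kl}(q_1,q_2)$ or $\hat p_i(s)\ge q_1$. By Lemma 1, the probabilities of the latter events sum to at most
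$$\sum_{s\ge1}e^{-s\,\mathrm{kl}(q_1,p_i)}\le\frac1{\mathrm{kl}(q_1,p_i)}.$$
Adding the initial pull proves (4). For the limit, let $n\to\infty$, and then let $q_1\downarrow p_i$ and $q_2\uparrow p_*$.

To bound $C_*$ from below, take $(q,p)=(0.055,0.23)$. The variance gap is $0.125125$ and $\mathrm{kl}(q,p)<0.1149$, so $C_*>0.136$.

For the upper bound, fix $q$ and let $c=512/81$. For $q<p\le1/2$,
$$\frac{\partial}{\partial p}\big[\mathrm{kl}(q,p)-c(p\bar p-q\bar q)^2\big]=\frac{p-q}{p\bar p}\big[1-2c\,p\bar p(1-2p)(1-p-q)\big].$$
The AM–GM inequality gives $4p\cdot\bar p\cdot\bar p\cdot(1-2p)\le(3/4)^4$, so this derivative is nonnegative. The function vanishes at $p=q$. Hence $C_*\le81/512<0.159$. ∎

### C. Proof of Corollary 1

First run Thompson sampling on the true arms Bernoulli$(p_i)$. For $i\ne*$, set $Z_n=s_i(n)/\log n$ and $c_i=1/\mathrm{kl}(p_i,p_*)$. We use two published facts: $\mathbb EZ_n\to c_i$ by [4], [6], and $\mathbb P(Z_n<c_i-\epsilon)\to0$ for every $\epsilon>0$ by [4, Theorem 2]. Together they give
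$$\mathbb E|Z_n-c_i|=\mathbb E(Z_n-c_i)+2\,\mathbb E(c_i-Z_n)_+\to0.$$
By Theorem 1(b), using the oriented-mode bits multiplies the probability of any transcript by at most $\prod_j\bar p_j/(1-2p_j)$. This factor is finite and independent of $n$, so the convergence in $L^1$ persists. ∎

### D. Proof of Lemma 3

Take independent $B_i\sim\mathrm{Bin}(s,p_i)$ and $B_*\sim\mathrm{Bin}(s,p_*)$. By Lemma 1 and the Chernoff bound, the probability in question is at most
$$2\,\mathbb P(B_i\ge B_*)\le2\inf_{t\ge1}\big[(\bar p_i+p_it)(\bar p_*+p_*/t)\big]^s=2\big(\sqrt{p_ip_*}+\sqrt{\bar p_i\bar p_*}\big)^{2s}.$$
Write $p_j=\sin^2(\phi_j/2)$ with $\phi_j\in[0,\pi/2]$, and put $\psi=\phi_*-\phi_i$. The right side equals $2\cos^{2s}(\psi/2)$. Moreover,
$$4\delta_i=\sin^2\phi_*-\sin^2\phi_i=\sin(\phi_*+\phi_i)\sin\psi\le2\sin(\psi/2).$$
Hence $\cos^2(\psi/2)\le1-4\delta_i^2\le e^{-4\delta_i^2}$. ∎

### E. Proof of Theorem 7

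The left inequality follows from Theorem 6. For the right one, suppose $\gamma/H_2$ is attainable with $\gamma>0$. As in [8], we compare one instance with alternatives of very different complexities.

**Step 1: The instances.** Let $\theta<1/2$ satisfy $\theta\bar\theta=1/8$, so $(1-2\theta)^2=1/2$. For small $\epsilon>0$ and $2\le k\le K$, put $g_k=\epsilon^{2(K-k)+1}$.

The base instance is Bernoulli, with $p_1=\theta$ and $p_k=\theta-\epsilon g_k$ for $k\ge2$. Its best arm is $1$, so $\mathbb P(J_n=1)\to1$. Instance $G^2$ changes the first two parameters to $\theta-g_2$ and $\theta+g_2$. For $k\ge3$, instance $G^k$ changes only the $k$-th parameter, to $\theta+g_k$. The best arm of $G^k$ is $k$.

**Step 2: Divergences and complexities.** As $\epsilon\to0$, each changed arm of $G^k$ has KL divergence
$$(1+o(1))\frac{g_k^2}{2\theta\bar\theta}=(4+o(1))g_k^2.$$
In $G^2$, the squared variance gap of arm $1$ is $(2+o(1))g_2^2$. In $G^k$ with $k\ge3$, the squared gaps of arms $1,\dots,k-1$ are all $(\frac12+o(1))g_k^2$. Arms $j>k$ have gaps of order at least $g_k/\epsilon$, so they do not determine $H_2$. Therefore
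$$H_2(G^2)=\frac{1+o(1)}{g_2^2},\qquad H_2(G^k)=\frac{2k+o(1)}{g_k^2}\quad(k\ge3).$$

**Step 3: Change of measure.** Apply Lemma 2 with $A=\{J_n=1\}$, which is an error under every $G^k$. On the base instance, this gives
$$\liminf_n\frac{\mathbb E[s_1(n)+s_2(n)]}n\ge\frac\gamma{4+o(1)},\qquad\liminf_n\frac{\mathbb E[s_k(n)]}n\ge\frac\gamma{8k+o(1)}\quad(k\ge3).$$
The fractions of pulls sum to at most one. Letting $\epsilon\to0$,
$$1\ge\frac\gamma8\Big(2+\sum_{k=3}^K\frac1k\Big)=\frac\gamma8\big(1+\overline{\log}K\big).\qquad∎$$
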